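# A Short Convergence Proof for a Sparse Representations Algorithm With Real or Complex Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sparse representations are often computed by minimizing a least-squares criterion with an $\ell_1$ penalty. Fuchs analyzed an iteratively reweighted least-squares algorithm for this criterion. His theorem states that the iterates converge to a minimum point, provided none of them has a zero component. We give a short, self-contained proof that treats real and complex data together and does not assume that the minimum point is unique. A single inequality, used three times, yields descent, convergence of the whole sequence, and optimality of the limit. The fixed points of the iteration never have to be described or counted. The condition on zero components is used only for optimality: the sequence converges from every starting point.

**Index Terms**—Convergence, iteratively reweighted least squares, lasso, Lyapunov functions, sparse representations.

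## I. INTRODUCTION

A SPARSE representation approximates a signal $b$ by a combination $Ax$ of a few columns of a matrix $A$. A standard way to find one, known as basis pursuit denoising [1] or the lasso [2], is to minimize

$$f(x)=\frac12\|Ax-b\|_2^2+h\|x\|_1,\qquad h>0. \tag{1}$$

One of the easiest algorithms for (1) solves a sequence of weighted least-squares problems, with weights given by the moduli of the current iterate. It applies unchanged to complex data. Fuchs [3] showed that it converges to a minimum point of (1) when no iterate has a zero component.

The difficulty is that the iteration has many fixed points that are not optimal. The proof in [3] characterizes them and shows that the steps tend to zero. It then uses the finiteness of the set of fixed points to obtain convergence, and examines the iteration near each nonoptimal one. It is written for real data and a unique minimum point. The complex case is outlined, and the adaptation to several minimum points is asserted but not carried out.

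We prove the full statement by a shorter route. We take an arbitrary cluster point, attach to it an explicit function that peaks there, and show that this function converges along the sequence. Only compactness and Taylor's formula are needed.

Section II presents the algorithm and the earlier work. Section III contains the entire proof, for real and complex data. Section IV gives two small examples with a continuum of fixed points.

## II. PROBLEM FORMULATION

### A. Criterion

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. We minimize (1) over $x\in\mathbb K^m$, where $A\in\mathbb K^{n\times m}$ and $b\in\mathbb K^n$ are arbitrary and $\|x\|_1=\sum_i|x_i|$. Nothing is assumed about the rank of $A$ or the number of minimum points.

A star denotes the conjugate transpose, a bar the complex conjugate, and $\Re$ the real part. We write $|x|$ for the vector with components $|x_i|$.

### B. Iterative Algorithm

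The algorithm of [3, eq. (8)] is

$$x^{k+1}=W^kA^*(AW^kA^*+hI)^{-1}b,\qquad W^k=\operatorname{diag}(w^k),\quad w^k=|x^k|. \tag{2}$$

For a vector $w$ with nonnegative components and $W=\operatorname{diag}(w)$, the matrix $AWA^*+hI$ is positive definite. Hence

$$u(w)=A^*(AWA^*+hI)^{-1}b \tag{3}$$

is defined and continuous on the closed orthant $w\ge0$.

When we consider a single step, $x,w,u$ stand for $x^k,w^k,u(w^k)$, and $x^+,w^+$ for $x^{k+1},w^{k+1}$. Then (2) reads

$$x_i^+=w_iu_i,\qquad\text{so that}\qquad w_i^+=w_i|u_i|. \tag{4}$$

Moreover, $y=(AWA^*+hI)^{-1}b$ satisfies $b=Ax^++hy$, and therefore

$$A^*(b-Ax^+)=hu. \tag{5}$$

This iteration has been derived as adaptive ridge regression [4], as regularized FOCUSS [5], as an EM algorithm [6], and as a limit of a Gibbs sampler [7]. Besides [3], the closest result we know is that of Rajaratnam *et al.* [7, Theorem 8]. It gives almost sure convergence from a random start for real data, under a nondegeneracy condition and with the columns of $A$ in general position. General position makes the minimum point unique and the fixed points finite in number. The authors describe their proof as long and technical and defer it to a supplement.

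The analyses in [8], [9] concern modified algorithms whose weights are smoothed. For other multiplicative iterations, convergence without uniqueness has recently been obtained from a Łojasiewicz-type inequality [10] or from a separate study of the cluster points on the boundary [11]. We use none of these results.

## III. CONVERGENCE ANALYSIS

*Proposition:* Let $A$ and $b$ be real or complex, and let $h>0$. For every $x^0\in\mathbb K^m$, the sequence defined by (2) converges. If $x_i^k\ne0$ for all $i$ and all $k\ge0$, its limit is a minimum point of (1). $\square$

The proof compares $f(x^+)$ with $f(z)$ for an arbitrary vector $z$. Taking for $z$ the current point gives descent. Taking a cluster point gives convergence. Leaving $z$ arbitrary and passing to the limit gives optimality.

*Comments:* The hypothesis on zero components is that of [3], and it enters only in Section III-D. It cannot simply be dropped, since by (4) a component that vanishes stays at zero. For the likelihood of such an event under a random start, see [12] and [7, Lemma 7].

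### A. A Basic Inequality

We claim that, at every step and for every $z\in\mathbb K^m$,

$$f(z)-f(x^+)\ \ge\ h\sum_i\bigl(1-|u_i|\bigr)\bigl(|z_i|-w_i^+\bigr). \tag{6}$$

Expand the quadratic part of $f$ around $x^+$, use (5), and drop the term $\frac12\|A(z-x^+)\|_2^2$. This gives

$$f(z)-f(x^+)\ \ge\ h\sum_i\Bigl[\,|z_i|-w_i^+-\Re(\bar u_iz_i)+\Re(\bar u_ix_i^+)\Bigr].$$

Now $\Re(\bar u_iz_i)\le|u_i||z_i|$, and $\bar u_ix_i^+=|u_i|w_i^+$ by (4). This proves (6).

### B. Descent

With $z=x$, (6) becomes

$$f(x)-f(x^+)\ \ge\ h\sum_iw_i\bigl(1-|u_i|\bigr)^2\ \ge\ 0. \tag{7}$$

Thus $f(x^k)$ is nonincreasing and, being nonnegative, converges. Since $h\|x\|_1\le f(x)$, all the $w^k$ lie in the cube $[0,M]^m$, where $M=f(x^0)/h$. By (4) and (7),

$$\|w^+-w\|_2^2=\sum_iw_i^2\bigl(1-|u_i|\bigr)^2\ \le\ \frac Mh\bigl(f(x)-f(x^+)\bigr). \tag{8}$$

### C. Convergence of the Whole Sequence

Let $\hat x$ be any cluster point of the bounded sequence $\{x^k\}$, and put $p=|\hat x|$. By descent, $f(\hat x)\le f(x^+)$ at every step. Hence (6), with $z=\hat x$, gives $\sum_i(|u_i|-1)(p_i-w_i^+)\ge0$. Adding the nonnegative terms $(|u_i|-1)(w_i^+-w_i)=w_i(|u_i|-1)^2$, we get

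$$\sum_i\bigl(|u_i|-1\bigr)(p_i-w_i)\ \ge\ 0. \tag{9}$$

Choose $N>0$ such that $Np_i\ge2$ whenever $p_i>0$, and define, for $w\ge0$,

$$V(w)=\prod_i (w_i)^{Np_i}\,e^{-Nw_i}, \tag{10}$$

where the $i$th factor is $e^{-Nw_i}$ if $p_i=0$. The $i$th factor is nonnegative and attains its maximum only at $w_i=p_i$, so $p$ is the unique maximum point of $V$. By the choice of $N$, the function $V$ is twice continuously differentiable on the closed orthant. It satisfies $w_i\,\partial_iV(w)=N(p_i-w_i)V(w)$.

Since $w_i^+-w_i=w_i(|u_i|-1)$, it follows from (9) that

$$\nabla V(w)^T(w^+-w)=NV(w)\sum_i\bigl(|u_i|-1\bigr)(p_i-w_i)\ \ge\ 0.$$

The second derivatives of $V$ are bounded on $[0,M]^m$. Taylor's formula and (8) therefore give a constant $C\ge0$, independent of the step, such that

$$V(w^+)-V(w)\ \ge\ -C\bigl(f(x)-f(x^+)\bigr). \tag{11}$$

So $V(w^k)-Cf(x^k)$ is nondecreasing. It is bounded above by $V(p)$, and $f(x^k)$ converges, so $V(w^k)$ converges too. Its limit is $V(p)$, because a subsequence of $\{w^k\}$ tends to $p$.

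Every cluster point of the bounded sequence $\{w^k\}$ thus maximizes $V$ and equals $p$. Hence $w^k\to p$. By continuity, $x^{k+1}=W^ku(w^k)$ converges as well, necessarily to $\hat x$.

### D. The Limit Is a Minimum Point

Assume now that $w_i^k>0$ for all $i$ and $k$, and let $\hat u=u(p)=\lim_k u(w^k)$. Then $|\hat u_i|\le1$ for every $i$. Otherwise, by (4), the positive sequence $\{w_i^k\}$ would eventually grow at least geometrically, whereas it is bounded by $M$.

Passing to the limit in (4) also gives $(1-|\hat u_i|)p_i=0$. Letting $k\to\infty$ in (6), we obtain, for every $z\in\mathbb K^m$,

$$f(z)-f(\hat x)\ \ge\ h\sum_i\bigl(1-|\hat u_i|\bigr)|z_i|\ \ge\ 0.$$

The Proposition is proved. $\square$

*Remark 1:* Descent estimates like (7) appear in [3, Sec. III-B] and in the proof of [7, Lemma 2]. Working with the moduli $w^k$ is suggested in [3, Sec. IV-B]. The growth argument of Section III-D is the idea behind [3, Sec. III-D], and it already occurs in Kuhn's analysis of Weiszfeld's algorithm [13]. Our contribution is Section III-C, together with the reduction of all three steps to (6).

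*Remark 2:* Section III-C draws on classical ideas. For $w>0$,

$$\frac1N\log\frac{V(p)}{V(w)}=\sum_i\Bigl(p_i\log\frac{p_i}{w_i}-p_i+w_i\Bigr)$$

is the Kullback–Leibler divergence. Measuring this divergence from a cluster point is a standard device for multiplicative algorithms [14], [15]. Comparing the iterates, up to summable errors, with a point known only to have a smaller criterion value is the quasi-Fejér argument used for gradient descent in [16]. Products like (10) are familiar Lyapunov functions in population dynamics [17].

The product form is what keeps the proof short. The divergence blows up when $w_i\to0$ with $p_i>0$, whereas $V$ has bounded second derivatives on the whole cube. Thus (11) holds at every step, with no lower bound on the weights and no restriction to a neighborhood of $p$.

## IV. TWO EXAMPLES

The following real examples, both with $n=1$, $b=2$ and $h=1$, are covered by the Proposition but not by an argument that requires finitely many fixed points.

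### A. Several Minimum Points

Let $A=(1\ \ 1)$. The minimum points of (1) form the segment of vectors $(s,1-s)$, $0\le s\le1$. The iteration is $x^+=2w/(1+w_1+w_2)$, and every point of the segment is fixed.

If $x^0$ has no zero component, neither has any iterate, and the ratio $w_1/w_2$ is preserved. The limit is therefore $|x^0|/\|x^0\|_1$, which depends on the starting point.

### B. A Unique Minimum Point

Let $A=(1\ \ 1\ \ 2)$. Here $\|x\|_1\ge|Ax|/2$, with equality only if $x_1=x_2=0$. It follows that $(0,0,3/4)$ is the only minimum point.

At $w=(s,1-s,0)$ with $0\le s\le1$, however, (3) gives $u=(1,1,2)$, so all these points are fixed. Uniqueness of the minimum point thus does not by itself ensure the finiteness used in [3, Sec. III-C]. These fixed points also show that the limit need not be optimal when zero components are allowed.

## V. CONCLUDING REMARKS

For real or complex data, the iteration (2) converges from every starting point, and its limit minimizes (1) whenever no iterate has a zero component. The proof consists of the inequality (6) and one Taylor expansion of the function (10). It needs no subdifferentials, no case distinction on signs, no description of the fixed points, and no uniqueness assumption. Signs and phases are eliminated in the derivation of (6), which is why complex data require no separate treatment. The argument does not provide a rate of convergence.
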